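\documentclass[final,1p,number,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{\tilde{\Phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lassoinf}{{\bf LASSO}$\infty$}

\begin{document}
\begin{frontmatter}
\title{Optimal Dequantized Compressive Sensing at Every Saturation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a sparse signal from $M$ Gaussian measurements that pass through a uniform quantizer with step $\Delta$ and range $G$. There is no dither, and any fraction of the measurements may saturate. For an $S$-sparse $x^*\in\mathbb{R}^N$ with $\|x^*\|\ge\Delta$, put $k=S\log(eN/S)$ and $\gamma=\max\{1,\|x^*\|/G\}$. When $M\ge C\gamma k$, we show that a linear program followed by a scalar search has error of order $\Delta(\gamma k+\gamma^2\sqrt{k})/M$, and that no decoder does better. The relative error vanishes even when the unsaturated measurements are far fewer than the nonzeros of the signal, as long as their expected number and $M/k$ tend to infinity. For the formulation of Liu and Wright, we improve the error bound $O(\Delta\sqrt{S(\log N)/M})$ to $O(\Delta k/M)$ in their regime of light saturation, and prove that the formulation is polynomially suboptimal under heavy saturation.
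\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns compressive sensing (CS) with a $B$-bit uniform quantizer, $B\ge2$. Given a step $\Delta>0$, let $G:=2^{B-1}\Delta$, and let $Q$ round a real number to the nearest of
\[
-G+\frac{\Delta}{2},\ \dotsc,\ -\frac{\Delta}{2},\ \frac{\Delta}{2},\ \dotsc,\ G-\frac{\Delta}{2}.
\]
A signal $x^*\in\mathbb{R}^N$ is to be recovered from $\Phi\in\mathbb{R}^{M\times N}$ and $y=Q(\Phi x^*)$. The rows of $\Phi$ are of two kinds.
\begin{itemize}
\item The saturated rows produce the smallest or the largest reading. They form the matrices $\bar\Phi_-$ and $\bar\Phi_+$, respectively.
\item The other $\tilde M$ rows form the matrix $\tp$, and their readings form the vector $\tilde y$.
\end{itemize}

Liu and Wright \cite{LW} introduced the formulation \lassoinf:
\begin{equation}\label{eq:lasso}
\begin{aligned}
\min_x\ \ &\tfrac12\|\tp x-\tilde y\|^2+\lambda\Delta\|x\|_1\\
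\text{s.t.}\ \ &\|\tp x-\tilde y\|_\infty\le\Delta/2,\quad
\bar\Phi_+x\ge(G-\Delta)\mathbf 1,\quad \bar\Phi_-x\le(\Delta-G)\mathbf 1 .
\end{aligned}
\end{equation}
Their main theorem bounds its error when $\tp$ satisfies a restricted isometry condition and
\begin{equation}\label{eq:lambda}
\|\tp^T(\tp x^*-\tilde y)\|_\infty\le\lambda\Delta/2 .
\end{equation}
For a Gaussian matrix and an $S$-sparse signal, the bound is $O(\Delta\sqrt{S(\log N)/M})$. This conclusion assumes that the quantization errors are independent and centered, and that only a small fraction of the measurements saturate.

We remove both assumptions and find the best possible error. Saturation is measured by the \emph{overload factor}
\[
\gamma:=\max\{1,\|x^*\|/G\}.
\]
The expected fraction of unsaturated measurements is of order $1/\gamma$, and the regime of \cite{LW} lies within the case $\gamma=1$. Let $k=S\log(eN/S)$. For $\|x^*\|\ge\Delta$ and $M\ge C\gamma k$, we prove that the minimax error is
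\begin{equation}\label{eq:rate}
\frac{\Delta}{M}\left(\gamma k+\gamma^2\sqrt k\right)
\end{equation}
up to absolute constants, for every $B$. It is attained by a polynomial-time decoder with no tuning parameter. The first term is the cost of finding the direction of $x^*$. The second is the cost of finding its norm, and it dominates when $\gamma>\sqrt k$.

The same decoder has vanishing relative error whenever $k+\gamma=o(M)$. This allows $\tilde M$ to be much smaller than $S$, in which case $\tp$ has no restricted isometry property of order $S$.

We also determine the behavior of \lassoinf. Its error is $O(\Delta\gamma^4k/M)$ for $M\ge C\gamma^3k$, which is optimal when $\gamma=1$. When $N\ge M^2$, this bound is attained by some signals, and for $M\le c\gamma^3k$ their error is a constant fraction of $\|x^*\|$ however many bits are used. A different decoder is therefore needed to reach \eqref{eq:rate}.

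\subsection{Related Work}

Saturation constraints were used in CS by \citet{Laska}, and $\ell_p$ constraints for quantization errors by \citet{JHF}. Decay of order $1/M$ is known for consistent reconstruction from random frames \cite{PW}. It holds up to logarithms for consistent sparse estimates under a dithered quantizer of unlimited range \cite{Jacques}, and for an efficient one-bit algorithm \cite{MM}. \citet{YN} obtain fast rates for $\ell_\infty$ regression with uniform noise, with and without an $\ell_1$ penalty. Like them, we exploit the observations whose errors are nearly extreme.

The closest result for finite-range quantizers is due to \citet{CY}. For dithered measurements of sparse signals in the unit ball, with the quantizer range matched to that ball, they show that projected gradient descent has error $S/(2^BM)$ up to logarithms, and that this is optimal up to logarithms. Their guarantee is uniform over signals and covers sub-Gaussian matrices. Its setting corresponds to bounded $\gamma$, where the second term of \eqref{eq:rate} is not visible.

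Heavy saturation without quantization is studied in \cite{FN,FL}. \citet{AFRT} show that the stability constant of clipped random measurements is of order $\gamma^{-3/2}$. For large $\gamma$, they use on the order of $\gamma k\log\gamma$ measurements for sparse vectors and $\gamma^3k\log\gamma$ for effectively sparse ones. Treating quantization as a bounded perturbation in such an estimate gives an error that does not decrease with $M$.

Our linear program uses the normalization of \citet{PV} and a homogenizing variable, as in \citet{KSW}. The latter paper also estimates $\|x^*\|$ at rate $M^{-1/2}$ from the fraction of measurements below a threshold. Our second step refines that idea by using the estimated direction as a control variate. The shrinkage that limits \lassoinf\ resembles the bias of maximum $\ell_1$-margin classifiers \cite{SDY}.

Our minimax lower bound uses Enflo's inequality \cite{Enflo} to reduce the comparison of two mixtures to a single measurement. Hilbert space inequalities have been applied to Hellinger distances in a related way in communication complexity \cite{Jayram}. To our knowledge, neither the upper nor the lower bound in \eqref{eq:rate} was known for unbounded $\gamma$.

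\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $z_T$ for the restriction of $z$ to an index set $T$, and $(z)_-:=\max\{-z,0\}$. The rows of $\Phi$ are $a_i^T$. We set $R:=\|x^*\|$ and $u:=x^*/R$, so that $R/\gamma=\min\{R,G\}$. For an integer $1\le s\le N$,
\[
k:=s\log(eN/s),\qquad
\varepsilon_s:=\min_{|T|=s}\|x^*_{T^c}\|_1/\sqrt s .
\]
For $S$-sparse signals we take $s=S$, so that $\varepsilon_s=0$.

The \emph{thresholds} of $Q$ are the points $j\Delta$ with $|j|\le J:=2^{B-1}-1$. They divide the line into \emph{cells}. Ties at nonzero thresholds are rounded away from zero, so
\[
q(z):=|Q(z)|=\Delta/2+\Delta\,\#\{1\le j\le J:\ j\Delta\le|z|\}.
\]
The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Constants with subscripts are absolute and fixed.

\subsection{Organization}

Section~\ref{sec:alg} describes the decoder. Section~\ref{sec:analysis} states the error bounds and compares them, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

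\section{Algorithm}\label{sec:alg}

Under heavy saturation, shrinking $x^*$ toward the origin changes few readings but lowers the $\ell_1$ norm. This biases \eqref{eq:lasso}. To prevent it, we fix the scale of the unknown vector and let the scale $\tau$ of the quantizer vary.

Let $n:=\lfloor M/2\rfloor$ and $p:=\frac1n\sum_{i\le n}\operatorname{sign}(y_i)a_i$. With $\tp$, $\tilde y$, and $\bar\Phi_\pm$ formed from the first $n$ rows only, consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{v,\ \tau\ge0}\ \ &\|v\|_1\\
\text{s.t.}\ \ &\|\tp v-\tau\tilde y\|_\infty\le\tau\Delta/2 &&(\ell_\infty)\\
&\bar\Phi_+v\ge\tau(G-\Delta)\mathbf 1,\quad \bar\Phi_-v\le\tau(\Delta-G)\mathbf 1 &&\text{(saturation)}\\
&p^Tv=1. &&\text{(normalization)}
\end{aligned}
\end{equation}
We keep only the direction of its solution. The norm is then chosen so that the predicted readings on the remaining rows have the same average magnitude as the observed ones.

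\begin{algorithm}[h]
\caption{Direction, then norm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Phi$, $y$, $\Delta$, $G$;
\STATE Find any solution $(\hat v,\hat\tau)$ of \eqref{eq:lp}, and set $\hat u\leftarrow\hat v/\|\hat v\|$;
\STATE Set $\hat r\leftarrow\min\{r\ge0:\psi(r)\ge0\}$, where
$\psi(r):=\frac1{M-n}\sum_{i>n}\left[q(r\,a_i^T\hat u)-|y_i|\right]$;
\STATE Return $\hat x\leftarrow\hat r\hat u$.
\end{algorithmic}
\end{algorithm}

Both steps are almost surely well defined for Gaussian $\Phi$. A positive multiple of $(x^*,1)$ is feasible for \eqref{eq:lp}. The function $\psi$ is a nondecreasing, right-continuous step function that is nonnegative for large $r$, so $\hat r$ can be found by bisection. The algorithm uses neither the sparsity nor a bound on $R$.

\section{Analysis}\label{sec:analysis}

Subsection~\ref{sec:bounds} gives the error bound for Algorithm~\ref{alg}, the lower bound for all decoders, and the bounds for \lassoinf. Subsection~\ref{sec:compare} compares them. We work in the following setting.

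\begin{assumption}\label{ass}
The entries of $\Phi$ are independent $\mathcal N(0,1)$ variables. The signal $x^*$ is fixed, $R\ge\Delta$, and $y=Q(\Phi x^*)$.
\end{assumption}

Some lower bound on $R$ is needed for an undithered quantizer. If $R\le\Delta/(4\sqrt{\log M})$, then $x^*$ and $2x^*$ give the same readings with probability at least $1-2/M$.

\subsection{Estimation Error Bounds}\label{sec:bounds}

Our main result covers all saturation levels and all signals satisfying Assumption~\ref{ass}, sparse or not. Throughout, $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds. Let $1\le s\le N$, $t\ge1$, $K:=k+t$, and $M\ge C_0(k+\gamma t)$. Define
\[
\bar\Delta:=\begin{cases}\Delta&\text{if }M\ge C_0\gamma K,\\ G&\text{otherwise,}\end{cases}
\qquad E:=\frac{\gamma\bar\Delta K}{M}+\varepsilon_s .
\]
With probability at least $1-13e^{-t}$, the output of Algorithm~\ref{alg} satisfies
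\begin{equation}\label{eq:main}
\|\hat x-x^*\|\le CE+C\gamma\sqrt{\frac{\gamma t}{M}}\,\min\left\{\sqrt{E(E+\Delta)},\,G\right\}.
\end{equation}
In particular, if $x^*$ is $s$-sparse, then on the same event
\begin{subequations}
\begin{align}
\|\hat x-x^*\|&\le\frac{C\Delta}{M}\left(\gamma K+\gamma^2\sqrt{Kt}\right)&&\text{if }M\ge C_0\gamma K,\label{eq:sparse1}\\
\|\hat x-x^*\|&\le CR\left(\frac KM+\sqrt{\frac{\gamma t}{M}}\right)&&\text{in all cases.}\label{eq:sparse2}
\end{align}
\end{subequations}
\end{theorem}

The next theorem applies to every decoder, whatever its running time.

\begin{theorem}\label{thm:lower}
Let $\Phi$ be as in Assumption~\ref{ass}. Let $2\le S\le N$, $R\ge\Delta$, $\gamma=\max\{1,R/G\}$, $k=S\log(eN/S)$, and $M\ge\max\{k,\gamma\}$. Define
\[
\Psi:=\frac\Delta M\left(\gamma k+\gamma^2\sqrt{\min\{k,M/\gamma\}}\right).
\]
For every measurable decoder $\hat x=\hat x(\Phi,y)$, there is an $S$-sparse $x^*$ with $R\le\|x^*\|\le2R$ such that
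\[
\Prob\left(\|\hat x-x^*\|\ge c\Psi\right)\ge1/4 .
\]
\end{theorem}

The last theorem concerns \lassoinf, applied to all $M$ rows, under the condition \eqref{eq:lambda} of \cite[Theorem~1]{LW}.

\begin{theorem}\label{thm:lasso}
Suppose that Assumption~\ref{ass} holds, and let $x_\lambda$ denote any solution of \eqref{eq:lasso}.
\begin{itemize}
\item[(a)] Let $1\le s\le N$, $t\ge1$, $K=k+t$, and $M\ge C_0\gamma^3K$. With probability at least $1-6e^{-t}$, for all $\lambda>0$ satisfying \eqref{eq:lambda},
\[
\|x_\lambda-x^*\|\le C\left(\frac{\gamma^4\Delta K}{M}+\varepsilon_s\right).
\]
\item[(b)] Let $x^*$ have $S\le N/2$ nonzero entries, all of the same magnitude. Let $R\ge G$ and $C_0\le M\le N/4$. Put $\ell:=\log(N/M)$ and $A:=c_0\gamma^3S\ell/M$, where $c_0$ is a small absolute constant. With probability at least $3/4$, for all $\lambda>0$ satisfying \eqref{eq:lambda} and $\lambda^2\ge\tilde M\ell$,
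\[
\|x_\lambda-x^*\|\ge\begin{cases}R/24&\text{if }A\ge1,\\ \gamma\Delta A/12&\text{if }A<1.\end{cases}
\]
\end{itemize}
\end{theorem}

The choice of $\lambda$ in \cite{LW} satisfies $\lambda^2\ge2f_{\max}^2\log(2N)$, where $f_{\max}$ is the largest column norm of $\tp$. It meets the extra condition in (b) with probability at least $1-e^{-cN}$. Indeed, the columns outside the support of $x^*$ are independent of $y$, so with that probability one of them gives $f_{\max}^2\ge\tilde M/2$.

\subsection{Comparing the Bounds}\label{sec:compare}

Let the confidence parameter $t$ be fixed, and let $x^*$ be $S$-sparse with $S\ge2$.

\begin{itemize}
\item[(i)] \emph{Light saturation.} For $\gamma=1$, both decoders have error $O(\Delta k/M)$, and Theorem~\ref{thm:lower} shows that this is optimal, including the logarithm. The bound in \cite{LW} is $O(\Delta\sqrt{S(\log N)/M})$. For compressible signals, Theorem~\ref{thm:lasso}(a) also removes the term proportional to $(\lambda\Delta\|x^*_{T^c}\|_1)^{1/2}$ from their first bound.

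\item[(ii)] \emph{Any saturation, with $M\ge C_0\gamma K$.} The expected number of unsaturated measurements is then at least of order $k$. The bound \eqref{eq:sparse1} is $O(\Psi)$, so the minimax error is \eqref{eq:rate}. In the setting of Theorem~\ref{thm:lasso}(b) with $N\ge M^2$, we have $S\ell\ge ck$. Parts (a) and (b) then agree for $M\ge C_0\gamma^3K$, and \lassoinf\ misses the optimum by a factor of order $\min\{\gamma^3,\gamma^2\sqrt k\}$.

\item[(iii)] \emph{Few unsaturated measurements.} For $C_0(k+\gamma t)\le M<C_0\gamma K$, the bound \eqref{eq:sparse2} is $O(2^B\Psi)$. Thus, for a fixed number of bits, Algorithm~\ref{alg} is optimal in the whole range of Theorem~\ref{thm:upper}, and vanishing relative error is achievable if and only if $k+\gamma=o(M)$. In the setting of Theorem~\ref{thm:lasso}(b), again with $B$ fixed, \lassoinf\ requires $\gamma^3S\ell=o(M)$.
\end{itemize}

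\section{Conclusion}\label{sec:concl}

We have determined the minimax error of sparse recovery from quantized and saturated Gaussian measurements, and have given an efficient decoder that attains it. The formulation \eqref{eq:lasso} is optimal under light saturation but not under heavy saturation.

Our guarantees are for a fixed signal and a Gaussian matrix. They do not replace the deterministic part of \cite[Theorem~1]{LW}, which applies to other matrices. When $M<C_0\gamma K$, our upper and lower bounds differ by a factor of order $2^B$, and the exact dependence on $B$ in that range remains open.

\appendix
\section{}

We first prove the lemmas needed for Theorem~\ref{thm:upper}, then turn to Theorems~\ref{thm:lower} and~\ref{thm:lasso}. We use symmetrization, contraction, Gaussian concentration, and the inequalities of Chernoff and Bernstein in their standard forms \cite{BLM,Vershynin}. Note that $R\ge\Delta$ implies $\gamma\Delta\le R$.

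\begin{lemma}\label{lem:count}
Let $R\ge\Delta$, and let $f_r$ be the density of $\mathcal N(0,r^2)$. For $R/2\le r\le2R$,
\begin{equation}\label{eq:density}
\sup_z\sum_{|j|\le J}f_r(z+j\Delta)\le\frac{C}{\gamma\Delta}.
\end{equation}
The set $\mathcal J:=\{1\le j\le J:\ R/(4\gamma)\le j\Delta\le R/\gamma\}$ has at least $R/(4\gamma\Delta)$ elements.
\end{lemma}
\begin{proof}
By unimodality, the sum is at most $1/\Delta+f_r(0)\le C/\Delta$. It is also at most $(2J+1)f_r(0)\le CG/(R\Delta)$. This proves \eqref{eq:density}.

Put $L:=R/(\gamma\Delta)\in[1,J+1]$ and $j_0:=\min\{\lfloor L\rfloor,J\}\ge L/2$. The set $\mathcal J$ contains all integers in $[j_0/2,j_0]$, and there are at least $j_0/2$ of them.
\end{proof}

Let $\Pi:=I-uu^T$, and write
\[
a_i=g_iu+b_i,\qquad g_i:=a_i^Tu,\quad b_i:=\Pi a_i .
\]
The readings $y_i=Q(Rg_i)$ depend only on the $g_i$, which are independent of the $b_i$. Define the norm $\|h\|_*:=\|h\|+\|h\|_1/\sqrt s$. Let $T$ attain the minimum in the definition of $\varepsilon_s$. The triangle inequality gives
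\begin{equation}\label{eq:l1}
\|x^*+h\|_1-\|x^*\|_1\ge\|h_{T^c}\|_1-\|h_T\|_1-2\sqrt s\,\varepsilon_s .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $I$ be a fixed nonempty set of rows. With probability at least $1-2e^{-t}$, for all $h\in\mathbb{R}^N$,
\begin{subequations}\label{eq:reg}
\begin{align}
\Big|\frac1{|I|}\sum_{i\in I}b_i^Th\Big|&\le C\sqrt{K/|I|}\,\|h\|_*,\label{eq:reg1}\\
\|\Pi h\|&\le\frac3{|I|}\sum_{i\in I}(b_i^Th)_-+C\sqrt{K/|I|}\,\|h\|_* .\label{eq:reg2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The set $\{\|h\|_*\le1\}$ lies in $\{\|h\|\le1,\ \|h\|_1\le\sqrt s\}$, whose Gaussian width is at most $C\sqrt k$ \cite[Section~10.3]{Vershynin}. By Jensen's inequality over $g_1$, we have $\E\sup_{\|h\|_*\le1}b_1^Th\le C\sqrt k$. Consider
\[
\sup_{\|h\|_*\le1}\frac1{|I|}\sum_{i\in I}b_i^Th
\qquad\text{and}\qquad
\sup_{\|h\|_*\le1}\Big[\E(b_1^Th)_--\frac1{|I|}\sum_{i\in I}(b_i^Th)_-\Big].
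\]
Both have expectation at most $C\sqrt{k/|I|}$, the second by symmetrization and contraction. Both are $|I|^{-1/2}$-Lipschitz functions of $(a_i)_{i\in I}$, so each exceeds its mean by $\sqrt{2t/|I|}$ with probability at most $e^{-t}$. Since $\E(b_1^Th)_-=\|\Pi h\|/\sqrt{2\pi}$, the claim follows by homogeneity.
\end{proof}

Call $I$ \emph{$m$-regular} if $|I|\ge m$ and \eqref{eq:reg} holds for all $h$. We apply this notion to rows whose measurements lie just above a threshold. For $n\le M$ and $\eta>0$, let
\begin{align*}
I_\pm&:=\{i\le n:\ 0<Rg_i-j\Delta<\eta\text{ for some }j\in\pm\mathcal J\},\\
I_0&:=\{i\le n:\ 0<Rg_i<\eta\}.
\end{align*}

\begin{lemma}\label{lem:rows}
There is a constant $C_1$ such that the following statements hold for $m\ge4K$.
\begin{itemize}
\item[(a)] If $\eta=C_1\gamma\Delta m/n\le\Delta/2$, then $I_+$ and $I_-$ are both $m$-regular with probability at least $1-6e^{-t}$. Moreover, $\pm g_i\ge1/(8\gamma)$ for $i\in I_\pm$.
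\item[(b)] If $\eta=C_1Rm/n\le R$, then $I_0$ is $m$-regular with probability at least $1-3e^{-t}$.
\end{itemize}
\end{lemma}
\begin{proof}
The intervals defining each set are disjoint and lie in $[-2R,2R]$, where $f_R\ge c/R$. By Lemma~\ref{lem:count}, a row belongs to each of $I_\pm$ with probability at least $c\eta/(\gamma\Delta)$ in case (a). It belongs to $I_0$ with probability at least $c\eta/R$ in case (b).

For large $C_1$, each set thus has expected size at least $2m$. Its size is below $m$ with probability at most $e^{-m/4}\le e^{-t}$. Now condition on the $g_i$ and apply Lemma~\ref{lem:gauss}. Finally, in case (a), a row of $I_\pm$ has $\pm Rg_i\ge|j|\Delta/2\ge R/(8\gamma)$.
\end{proof}

\begin{lemma}\label{lem:dir}
Under the hypotheses of Theorem~\ref{thm:upper}, $\|R\hat u-x^*\|\le CE$ with probability at least $1-9e^{-t}$.
\end{lemma}
\begin{proof}
Take $n=\lfloor M/2\rfloor$ and $m=C_2K$, with $C_2\ge4$ chosen below and $C_0$ large in terms of $C_2$. If $M\ge C_0\gamma K$, we use Lemma~\ref{lem:rows}(a). Otherwise $\gamma>1$, so $R=\gamma G$, and we use Lemma~\ref{lem:rows}(b). In both cases $\eta=C_1\gamma\bar\Delta m/n\le R$ and $m\le n$.

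We have $p=\alpha u+\bar b$, where $\alpha=\frac1n\sum_{i\le n}|g_i|$ and $\bar b=\frac1n\sum_{i\le n}\operatorname{sign}(g_i)b_i$. Apply Gaussian concentration to $\alpha$, and apply \eqref{eq:reg1} to the vectors $\operatorname{sign}(g_i)b_i$, which have the same joint law as the $b_i$. With probability at least $1-3e^{-t}$,
\[
\alpha\ge1/2\qquad\text{and}\qquad|\bar b^Th|\le C\sqrt{K/m}\,\|h\|_*\quad\text{for all }h.
\]

Let $(v,\tau):=\alpha R(\hat v,\hat\tau)$. This pair solves \eqref{eq:lp} with the normalization replaced by $p^Tv=p^Tx^*$, and $(x^*,1)$ is feasible for that program. Put $h:=v-x^*$ and $\rho:=u^Th$. From $\|v\|_1\le\|x^*\|_1$ and \eqref{eq:l1}, and from $p^Th=0$, we obtain
\begin{equation}\label{eq:dir1}
\|h\|_*\le3\|h\|+2\varepsilon_s,\qquad|\rho|\le C\sqrt{K/m}\,\|h\|_* .
\end{equation}

Write $v=\beta x^*+\Pi h$ with $\beta=1+\rho/R$. In case (a), a row of $I_\pm$ has $Rg_i=j\Delta+d_i$ with $0<d_i<\eta$, and its cell has lower endpoint $j\Delta$. The constraint $a_i^Tv\ge\tau j\Delta$ gives
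\[
b_i^Th\ge(\tau-\beta)j\Delta-|\beta|\eta .
\]
The first term is nonnegative throughout $I_+$ or throughout $I_-$. In case (b), a row of $I_0$ has a positive reading, so $a_i^Tv\ge0$ and $b_i^Th\ge-|\beta|\eta$.

In either case there is an $m$-regular set on which $(b_i^Th)_-\le|\beta|\eta\le\eta+|\rho|$. By \eqref{eq:reg2} and \eqref{eq:dir1},
\[
\|h\|\le|\rho|+\|\Pi h\|\le3\eta+\frac{C}{\sqrt{C_2}}\,(3\|h\|+2\varepsilon_s),
\]
where $C$ does not depend on $C_2$. Choosing $C_2$ large gives $\|h\|\le CE$. Finally, $\|R\hat u-v\|=|R-\|v\||\le\|h\|$, so $\|R\hat u-x^*\|\le2\|h\|$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $M\ge C_0\gamma t$, and condition on the first $n$ rows. Put $\sigma:=\min_\pm\|R\hat u\pm x^*\|$ and $D:=\min\{\sigma+\Delta,G\}$. With probability at least $1-4e^{-t}$,
\[
|\hat r-R|\le C\gamma^2\delta,\qquad\text{where}\quad
\delta:=\sqrt{\frac{\min\{\sigma,G\}\,Dt}{\gamma M}}+\frac{Dt}{M}.
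\]
\end{lemma}
\begin{proof}
Since $q$ is even, we may assume $\hat u^Tu\ge0$. We show that $\psi(R)$ is small and that $\psi$ grows quickly near $R$.

For a standard Gaussian vector $a$, let $U:=Ra^T(\hat u+u)/2$ and $V:=Ra^T(\hat u-u)/2$. These variables are independent. The standard deviation of $U$ lies in $[R/\sqrt2,R]$, and that of $V$ is $\sigma/2$. The number $\psi(R)$ is an average of independent copies of
\[
W:=q(U+V)-q(U-V).
\]
Both $U+V$ and $U-V$ have law $\mathcal N(0,R^2)$, so $\E W=0$. Also,
\[
|W|\le\Delta\,\#\{|j|\le J:\ |U-j\Delta|\le|V|\}\le\Delta+2|V| .
\]
The first inequality and \eqref{eq:density} give $\E(|W|\mid V)\le C|V|/\gamma$. Hence, for integers $l\ge2$,
\[
\E|W|^l\le\frac C\gamma\,\E\left[|V|(\Delta+2|V|)^{l-1}\right]\le\frac{C^l\,l!}{\gamma}\,\sigma(\sigma+\Delta)^{l-1}.
\]
We also have $|W|\le G$, and $W=0$ when both $|U\pm V|\ge G$. Therefore $\E|W|^l\le CG^l/\gamma$. Using the first estimate if $\sigma\le G$ and the second otherwise, we get
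\[
\E|W|^l\le C^l\,l!\,\min\{\sigma,G\}D^{l-1}/\gamma .
\]
By Bernstein's inequality, $|\psi(R)|\le C\delta$ with probability at least $1-2e^{-t}$.

Let $d:=C_3\gamma^2\delta$. Since $\min\{\sigma,G\}\le D\le3R/\gamma$, we have
\[
d\le3C_3R\left(\sqrt{\gamma t/M}+\gamma t/M\right)\le R/2
\]
when $C_0$ is large in terms of $C_3$. With $z:=|a^T\hat u|$, define
\[
Z_\pm:=\Delta\,\#\{j\in\mathcal J:\ j\Delta\text{ lies strictly between }Rz\text{ and }(R\pm d)z\}.
\]
Then $|\psi(R\pm d)-\psi(R)|$ is at least an average of $M-n$ independent copies of $Z_\pm$. A given $j\in\mathcal J$ is counted when $z$ falls in an interval that has length at least $d/(6\gamma R)$ and lies in $[0,2/\gamma]$. By Lemma~\ref{lem:count},
\[
\E Z_\pm\ge cd/\gamma^2,\qquad0\le Z_\pm\le\Delta+2d/\gamma .
\]
By Chernoff's inequality, each average is below half its mean with probability at most
\[
\exp\left(-\frac{cMd/\gamma^2}{\Delta+2d/\gamma}\right)\le e^{-t}.
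\]
Here we used $d\ge C_3\gamma^2\Delta t/M$ and $M\ge C_0\gamma t$. Outside these events, $|\psi(R\pm d)-\psi(R)|\ge cC_3\delta>|\psi(R)|$ for large $C_3$. Monotonicity gives $\psi(R-d)<0<\psi(R+d)$, so $|\hat r-R|\le d$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We have $\|\hat x-x^*\|\le\|R\hat u-x^*\|+|\hat r-R|$. On the events of Lemmas~\ref{lem:dir} and~\ref{lem:norm}, the first term and $\sigma$ are at most $CE$, so $D\le C\min\{E+\Delta,G\}$. Since $\gamma t/M\le1$ and $\gamma\Delta t/M\le E$, we also have $D\gamma t/M\le C\min\{E,G\}$. Consequently,
\begin{align*}
\gamma^2\delta&=\gamma\sqrt{\frac{\gamma t}M}\left(\sqrt{\min\{\sigma,G\}D}+\sqrt{D\cdot D\gamma t/M}\right)\\
&\le C\gamma\sqrt{\frac{\gamma t}M}\,\min\left\{\sqrt{E(E+\Delta)},G\right\},
\end{align*}
which proves \eqref{eq:main}.

Let $\varepsilon_s=0$. If $M\ge C_0\gamma K$, then $E=\gamma\Delta K/M\le\Delta$, which gives \eqref{eq:sparse1}. This implies \eqref{eq:sparse2}, because $\gamma\Delta\le R$ and $\gamma K\le M$. If $M<C_0\gamma K$, then $\gamma G=R$, and \eqref{eq:sparse2} follows directly from \eqref{eq:main}.
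\end{proof}

\subsection*{Lemmas for the Lower Bound}

Assume for now that $k\ge k_0$, a large absolute constant. There is a set $\mathcal C$ of $(S-1)$-sparse unit vectors, orthogonal to the first coordinate vector $\mathbf e_1$, with pairwise distances at least $1/2$ and
\[
ck\le\Lambda:=\log|\mathcal C|\le k .
\]
This follows from the Varshamov--Gilbert lemma \cite[Chapter~4]{RH}. Use its sparse form if $S-1\le(N-1)/8$, use sign vectors on a fixed support otherwise, and discard points if necessary.

Let $w$ be uniform on $\mathcal C$ and independent of the rows. We consider the signals
\[
\beta(R\mathbf e_1+\sigma w),\qquad1\le\beta\le5/4,\quad0<\sigma\le R .
\]
They are $S$-sparse, with norm in $[R,2R]$. Until the end of the proof of Theorem~\ref{thm:lower}, we write $a_i=g_i\mathbf e_1+b_i$ with $b_i\perp\mathbf e_1$, and set
\[
\kappa:=\frac{M\sigma}{\gamma\Delta}.
\]
The first lemma shows that, for small $\kappa$, the data do not confine $w$ to a short list.

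\begin{lemma}\label{lem:list}
There is a constant $c_1\in(0,1)$ with the following property. Let $\kappa\le c_1\Lambda$. Suppose that we observe at most $2M$ pairs $(a_i,y_i)$, where $y_i=Q(\beta_ia_i^T(R\mathbf e_1+\sigma w))$ and the $\beta_i\in[1,5/4]$ are fixed. If $\mathcal L\subset\mathcal C$ is a function of these data and $|\mathcal L|\le e^{\Lambda/2}$, then $\Prob(w\in\mathcal L)\le2e^{-\Lambda/16}$.
\end{lemma}
\begin{proof}
Given $w$, the variables $b_i^Tw$ are independent standard Gaussians. The law $\nu(y\mid g)=\prod_i\nu_i(y_i\mid g_i)$ of $y$ given $g$ and $w$ therefore does not depend on $w$.

To each cell not containing $\beta_iRg_i$, assign its endpoint $j\Delta$ nearest to that point. Distinct cells receive distinct thresholds, and the Gaussian tail bound gives
\[
\sum_{y_i}\sqrt{\nu_i(y_i\mid g_i)}\le1+\sum_{|j|\le J}\exp\left(-\frac{(\beta_iRg_i-j\Delta)^2}{8\sigma^2}\right).
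\]
By \eqref{eq:density}, the right side has mean at most $1+C\sigma/(\gamma\Delta)$. Thus $\E\,\nu(y\mid g)^{-1/2}\le e^{C\kappa}$. For small $c_1$, Markov's inequality yields
\[
\Prob\left(\nu(y\mid g)<e^{-\Lambda/4}\right)\le e^{C\kappa-\Lambda/8}\le e^{-\Lambda/16}.
\]
For fixed rows, at most $e^{\Lambda/4}$ vectors $y$ have $\nu(y\mid g)\ge e^{-\Lambda/4}$. Their lists together contain at most $e^{3\Lambda/4}$ points, and $w$ is among these with probability at most $e^{-\Lambda/4}$.
\end{proof}

We use restricted invertibility in the following form \cite[Theorem~2, with $\epsilon=1/2$]{SS}. A nonzero matrix $L$ with $d$ columns has at least $\lfloor\|L\|_F^2/(4\|L\|_{\rm op}^2)\rfloor$ columns whose Gram matrix has smallest eigenvalue at least $\|L\|_F^2/(4d)$.

\begin{lemma}\label{lem:good}
There are constants $c_2,c_3\in(0,1)$ such that every subset of $\mathcal C$ with more than $e^{\Lambda/2}$ points contains at least $c_2\Lambda$ vectors whose Gram matrix has smallest eigenvalue at least $c_3^2$.
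\end{lemma}
\begin{proof}
Let $d:=2\lfloor\Lambda/10\rfloor$. Consider the points of $\mathcal C$ within distance $1/8$ of a subspace of dimension at most $d$. Their projections are $1/4$-separated in its unit ball, so there are at most $9^d\le e^{\Lambda/2}$ of them. We can therefore choose $d$ vectors from the subset, each at distance more than $1/8$ from the span of its predecessors. Let $W$ be the matrix with these columns.

The singular values of $W$ have product at least $8^{-d}$, and their squares sum to $d$. By the arithmetic--geometric mean inequality, the largest $d/2$ have product at most $2^{d/4}$. The smallest $d/2$ thus have geometric mean at least $1/(64\sqrt2)>1/100$. In particular, the largest $d/2$ all exceed $1/100$.

Choose a contraction $O$ such that $OW$ has $d/2$ singular values equal to $1/100$ and all others zero. Restricted invertibility gives at least $\lfloor d/8\rfloor$ columns of $OW$ whose Gram matrix has smallest eigenvalue at least $10^{-4}/8$. The same columns of $W$ satisfy the same bound.
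\end{proof}

Call a set of vectors as in the conclusion of Lemma~\ref{lem:good} \emph{good}. We now bound the information that one measurement carries about $\beta$. Let
\begin{equation}\label{eq:betas}
\sigma\le\Delta,\qquad0<\delta\le1/4,\qquad\beta_-:=1,\qquad\beta_+:=1+\delta\sigma/G .
\end{equation}
For a probability measure $\mu$ on $\mathcal C$ and a standard Gaussian vector $a=g\mathbf e_1+b$, define
\begin{align*}
F_\pm(y\mid a)&:=\mu\{w:\ Q(\beta_\pm(Rg+\sigma b^Tw))=y\},\\
H(\mu)&:=\E_a\sum_y\left(\sqrt{F_+(y\mid a)}-\sqrt{F_-(y\mid a)}\right)^2 .
\end{align*}

\begin{lemma}\label{lem:one}
Let $\mathcal L_\mu$ consist of the $\lfloor e^{\Lambda/2}\rfloor$ points of largest $\mu$-mass, with ties broken in a fixed order. Then
\[
H(\mu)\le\frac{C\sigma}{\gamma\Delta}\left(\delta^2+\frac{\delta}{\sqrt\Lambda}+\delta\,\mu(\mathcal L_\mu)\right).
\]
\end{lemma}
\begin{proof}
\emph{Reduction to one threshold.} In terms of $b^Tw$, the thresholds under $\beta_-$ are $z_j:=(j\Delta-Rg)/\sigma$. They are at least $1$ apart, and each moves by at most $\delta$ under $\beta_+$. Put
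\[
D(z):=\mu\{|b^Tw-z|\le\delta\},\qquad
A_\pm(z):=\mu\{1/4<\pm(b^Tw-z)<1/2\}.
\]
For the cell between $z_j$ and $z_{j+1}$,
\[
|F_+-F_-|\le D(z_j)+D(z_{j+1}),\qquad
\min\{F_+,F_-\}\ge A_+(z_j)+A_-(z_{j+1}).
\]
For the two unbounded cells, the same holds with one term on each right side.

Let $\phi(x,x'):=x^2/(x+x')$, with $\phi(0,0)=0$. On the nonnegative quadrant, $\phi$ is nondecreasing in $x$, nonincreasing in $x'$, and subadditive. Moreover,
\[
(\sqrt{F_+}-\sqrt{F_-})^2\le\phi\left(|F_+-F_-|,\min\{F_+,F_-\}\right).
\]
Sum over the cells and average over $g$. By \eqref{eq:density}, the densities of the $z_j$ sum to at most $C\sigma/(\gamma\Delta)$, so
\begin{equation}\label{eq:H}
H(\mu)\le\frac{C\sigma}{\gamma\Delta}\sum_\pm\int\E_b\,\phi(D(z),A_\pm(z))\,dz .
\end{equation}
Since $\phi(D,A_\pm)\le D$ and $\int D(z)\,dz=2\delta$, every $\mu$ satisfies
\begin{equation}\label{eq:Hcrude}
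H(\mu)\le C\sigma\delta/(\gamma\Delta).
\end{equation}

\emph{Good sets.} Suppose that $\mu$ is uniform on a good set $\{w_1,\dotsc,w_m\}$. In joint law, $b^Tw_l=Y_l+c_3\xi_l$, where the $\xi_l$ are independent standard Gaussians and $Y$ is an independent centered Gaussian vector with variances $1-c_3^2$.

Fix $z$ and a sign, and condition on $Y$. The counts $N_1:=mD(z)$ and $N_2:=m(D(z)+A_\pm(z))$ are then sums of indicators that are independent across $l$. Denote their success probabilities by $d_l$ and $p_l$, and put $\mathsf d:=\sum_ld_l$ and $\mathsf p:=\sum_lp_l$.

Any sum $Z$ of independent indicators satisfies
\[
\E\frac1{1+Z}=\int_0^1\E x^Z\,dx\le\int_0^1e^{-(1-x)\E Z}dx\le\min\{1,1/\E Z\}.
\]
If $Z$ is $N_2$ with at most two terms removed, this is at most $\min\{1,3/\mathsf p\}$. Expand $N_1^2$ into diagonal and off-diagonal terms. An index counted in $N_1$ is also counted in $N_2$, so
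\[
\E\left[\frac{N_1^2}{N_2}\,\Big|\,Y\right]\le(\mathsf d+\mathsf d^2)\min\{1,3/\mathsf p\}
\le3\sqrt{\mathsf d^2/\mathsf p}+3\,\mathsf d^2/\mathsf p .
\]
By the Cauchy--Schwarz inequality, $\mathsf d^2/\mathsf p\le\sum_ld_l^2/p_l$. With $\Gamma(z):=\E(d_1^2/p_1)$, Jensen's inequality gives
\[
\E_b\,\phi(D(z),A_\pm(z))=\frac1m\E\frac{N_1^2}{N_2}\le3\sqrt{\Gamma(z)/m}+3\Gamma(z).
\]
Writing $x=|z-Y_1|$, we have
\[
d_1\le C\delta\exp\left(-\frac{\max\{x-1,0\}^2}{2c_3^2}\right),\qquad
p_1\ge c\exp\left(-\frac{(x+1)^2}{2c_3^2}\right).
\]
Hence $d_1^2/p_1\le C\delta^2e^{-x^2/4}$, and $\Gamma(z)\le C\delta^2e^{-cz^2}$. Since $m\ge c_2\Lambda$, inequality \eqref{eq:H} gives
\begin{equation}\label{eq:Hgood}
H(\mu)\le\frac{C\sigma}{\gamma\Delta}\left(\delta^2+\delta/\sqrt\Lambda\right).
\end{equation}

\emph{General measures.} Start from $\mu$. While the remaining measure has more than $e^{\Lambda/2}$ atoms, use Lemma~\ref{lem:good} to choose a good set among them. Subtract the largest multiple of its uniform measure that leaves the remainder nonnegative. Each step removes an atom, and the final remainder has mass at most $\mu(\mathcal L_\mu)$. The functional $H$ is convex. Applying \eqref{eq:Hgood} to the subtracted parts and \eqref{eq:Hcrude} to the remainder proves the lemma.
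\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We use Le Cam's observation twice. Suppose that two priors give data laws at total variation distance at most $1/2$, and that their supports are at distance at least $d$. Then, for some signal in their supports, the decoder errs by at least $d/2$ with probability at least $1/4$.

\emph{Bounded $k$.} If $k<k_0$, then $\Psi\le C\gamma^2\Delta/M$. Compare $R\mathbf e_1$ with $(R+d)\mathbf e_1$, where $d=c\gamma^2\Delta/M\le R$. A row gives different readings only if $g_i$ lies between $j\Delta/(R+d)$ and $j\Delta/R$ for some $j$. This has probability at most
\[
\frac d{R^2}\sum_{|j|\le J}|j|\Delta\,e^{-j^2\Delta^2/(8R^2)}
\le\frac{Cd\min\{R,G\}^2}{R^2\Delta}=\frac{Cd}{\gamma^2\Delta}\le\frac1{2M}
\]
for small $c$. Le Cam's observation proves the theorem in this case. From now on $k\ge k_0$. It suffices to treat the two terms of $\Psi$ separately.

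\emph{The first term.} Take $\beta=1$ and $\sigma=c_1\gamma\Delta\Lambda/M\le R$. If the error is less than $\sigma/4$, then $w$ is the unique point of $\mathcal C$ nearest to $(\hat x-R\mathbf e_1)/\sigma$. By Lemma~\ref{lem:list}, with a list of size one, this has probability at most $2e^{-\Lambda/16}\le1/2$. We obtain the lower bound $c\gamma\Delta k/M$. If $\gamma=1$, this is at least $c\Psi$, so we may now assume $R=\gamma G$.

\emph{The second term.} Choose $\sigma$ so that $\kappa=\min\{c_1\Lambda,M/\gamma\}$. Then $\kappa\ge1$ and $\sigma\le\Delta$. Let $\delta:=c_4/\sqrt\kappa$ with $c_4\le1/4$, and define $\beta_\pm$ by \eqref{eq:betas}. Let $P_\pm$ be the law of $M$ pairs $(a_i,y_i)$ generated by the random signal $\beta_\pm(R\mathbf e_1+\sigma w)$. We bound the Hellinger distance $d_H(P_+,P_-)$, where $d_H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$.

For $\omega\in\{-,+\}^{2M}$, let $P_\omega$ be the law of $2M$ pairs with
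\[
y_i=Q\left(\beta_{\omega_i}a_i^T(R\mathbf e_1+\sigma w)\right),
\]
all sharing the same $w$. Let $\omega^i$ be $\omega$ with its $i$th sign reversed. Enflo's inequality states that any map $f$ from the cube to a Hilbert space satisfies
\[
\E_\omega\|f(\omega)-f(-\omega)\|^2\le\sum_{i=1}^{2M}\E_\omega\|f(\omega)-f(\omega^i)\|^2
\]
for uniform $\omega$. (In terms of Walsh coefficients, the two sides are $4\sum_{|I|\text{ odd}}\|\hat f_I\|^2$ and $4\sum_I|I|\,\|\hat f_I\|^2$.) We apply it to $f(\omega)=\sqrt{dP_\omega}$.

Every $\omega$ has $M$ equal signs. On the corresponding rows, the marginals of $P_\omega$ and $P_{-\omega}$ are $P_+$ and $P_-$, in some order. Taking marginals does not increase $d_H$, so the left side is at least $d_H^2(P_+,P_-)$.

The laws $P_\omega$ and $P_{\omega^i}$ have the same marginal on everything except $y_i$. Let $\mu$ be the posterior law of $w$ given the other $2M-1$ pairs. It is independent of $a_i$, and the two conditional laws of $y_i$ are $F_\pm(\cdot\mid a_i)$. Therefore $d_H^2(P_\omega,P_{\omega^i})=\E H(\mu)$. By Lemma~\ref{lem:list},
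\[
\E\,\mu(\mathcal L_\mu)=\Prob(w\in\mathcal L_\mu)\le2e^{-\Lambda/16}\le C/\sqrt\Lambda .
\]
Lemma~\ref{lem:one} and $\kappa\le\Lambda$ now give
\[
d_H^2(P_+,P_-)\le C\kappa\left(\delta^2+\delta/\sqrt\Lambda\right)\le C(c_4^2+c_4)\le1/4
\]
for small $c_4$. The total variation distance is at most $d_H(P_+,P_-)\le1/2$. The first coordinates of the signals under the two priors differ by
\[
(\beta_+-\beta_-)R=\gamma\delta\sigma=c_4\gamma^2\Delta\sqrt\kappa/M .
\]
Since $\kappa\ge c\min\{k,M/\gamma\}$, Le Cam's observation completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lasso}}

Part (b) uses the quotient property of Gaussian matrices; see \cite{Woj} and \cite[Chapter~11]{FR}. If $\Phi'$ is an $M\times N'$ standard Gaussian matrix with $N'\ge2M$, then with probability at least $1-e^{-cM}$ every $d\in\mathbb{R}^M$ can be written as
\begin{equation}\label{eq:quot}
d=\Phi'w,\qquad\|w\|_1\le C\|d\|/\sqrt{\log(eN'/M)} .
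\end{equation}

\begin{proof}
Let $F$ be the objective in \eqref{eq:lasso}. By \eqref{eq:lambda}, for all $h$,
\begin{equation}\label{eq:F}
\left|F(x^*+h)-F(x^*)-\tfrac12\|\tp h\|^2-\lambda\Delta\left(\|x^*+h\|_1-\|x^*\|_1\right)\right|\le\tfrac12\lambda\Delta\|h\|_1 .
\end{equation}
Together with \eqref{eq:l1}, this gives the inequality behind \cite[Lemma~4]{LW}:
\begin{equation}\label{eq:cone}
F(x^*+h)-F(x^*)\ge\tfrac12\lambda\Delta\left(\|h_{T^c}\|_1-3\|h_T\|_1-4\sqrt s\,\varepsilon_s\right).
\end{equation}

(a) Let $h:=x_\lambda-x^*$ and $\rho:=u^Th$, and write $a_i=g_iu+b_i$ again. Since $x^*$ is feasible, \eqref{eq:cone} gives $\|h\|_*\le5\|h\|+4\varepsilon_s$. Apply Lemma~\ref{lem:rows}(a) with $n=M$ and $m=C_4\gamma^2K$. Then $\eta=C_1C_4\gamma^3\Delta K/M$, which is at most $\Delta/2$ when $C_0$ is large in terms of $C_4$.

Feasibility of $x_\lambda$ gives $a_i^Th\ge-\eta$ on $I_+\cup I_-$. On one of these two sets we have $\rho g_i\le-|\rho|/(8\gamma)$, and hence
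\[
b_i^Th\ge|\rho|/(8\gamma)-\eta .
\]
Using \eqref{eq:reg1} to bound $|\rho|$ and \eqref{eq:reg2} to bound $\|\Pi h\|$, we obtain
\[
\|h\|\le C\gamma\eta+C\gamma\sqrt{K/m}\,\|h\|_*\le C\gamma\eta+\frac C{\sqrt{C_4}}(5\|h\|+4\varepsilon_s).
\]
Choosing $C_4$ large proves (a).

(b) Here $s=S$, $T$ is the support of $x^*$, $R=\gamma G$, and $\|x^*\|_1=R\sqrt S$. We construct a feasible point with a much smaller objective than $x^*$. Set $\theta:=1/2$ if $A\ge1$, and $\theta:=A\Delta/G\le1/2$ otherwise. Then
\[
\zeta:=\min\{\theta G/\Delta,1\}=\min\{A,1\}.
\]
Let $z:=\Phi x^*$. Let $d_i$ be the number of smallest magnitude such that $(1-\theta)z_i+d_i$ lies in the closed cell of $z_i$. If $d_i\ne0$, then a threshold lies between $(1-\theta)z_i$ and $z_i$. In that case $|z_i|\le2G$, $|d_i|\le2\theta G$, and $z_i$ is within $2\theta G$ of a threshold. By \eqref{eq:density} and $\Prob(|z_i|\le2G)\le C/\gamma$, we have $\Prob(d_i\ne0)\le C\zeta/\gamma$. Markov's inequality gives, with probability at least $0.9$,
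\[
\|d\|^2\le C\theta^2G^2\zeta M/\gamma,\qquad\tilde M\le CM/\gamma .
\]
With probability at least $0.9$, property \eqref{eq:quot} holds for the columns outside $T$. On both events, there is a vector $w$ supported outside $T$ with $\Phi w=d$ and
\[
\|w\|_1\le C\theta G\sqrt{\frac{AM}{\gamma\ell}}=C\sqrt{c_0}\,\theta R\sqrt S\le\frac{\theta R\sqrt S}6
\]
for small $c_0$.

Put $h':=-\theta x^*+w$. By construction, $x^*+h'$ is feasible. On unsaturated rows, $|a_i^Th'|\le\min\{\theta G,\Delta\}=\Delta\zeta$. Using $\zeta\le\sqrt A$ and $\lambda^2\ge\tilde M\ell$, we get
\[
\|\tp h'\|^2\le\theta G\Delta\,\tilde M\zeta
\le\theta G\Delta\cdot C\sqrt{c_0}\,\gamma\sqrt{S\tilde M\ell}
\le\tfrac14\lambda\Delta\theta R\sqrt S ,
\]
again for small $c_0$. By optimality of $x_\lambda$ and \eqref{eq:F},
\[
F(x_\lambda)-F(x^*)\le\lambda\Delta\left(\tfrac32\|w\|_1-\tfrac12\theta R\sqrt S\right)+\tfrac12\|\tp h'\|^2
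\le-\tfrac18\lambda\Delta\theta R\sqrt S .
\]
On the other hand, \eqref{eq:cone} gives $F(x_\lambda)-F(x^*)\ge-\frac32\lambda\Delta\sqrt S\,\|x_\lambda-x^*\|$. Hence $\|x_\lambda-x^*\|\ge\theta R/12$, which is the claim.
\end{proof}

\end{document}
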